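# Homogeneous pursuit in the β-model: attaining the oracle risk, and the price of hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous pursuit estimates a network more accurately by pooling nodes with similar parameters. Existing methods for the β-model fix a pattern of homogeneity and then select its size. We compete instead with an oracle that knows all parameter values and their multiplicities, and lacks only their assignment to the nodes. No procedure that ignores node names has a smaller risk than this oracle. We construct a tuning-free correction of the maximum likelihood estimator whose total Kullback–Leibler risk exceeds the oracle's by at most $(\kappa+e^{2B})(\log n)^{O(1)}$. Here $B\in[0,\frac12\log n]$ bounds the parameters from above, and $\kappa$ counts their statistically distinguishable values. No sparsity, separation or minimum degree is assumed. The first term is optimal up to logarithms, and the second has the optimal exponent. In particular, the minimax regret over $\max_i\beta_i\le\alpha\log n$ is $n^{\max(1/2,\,2\alpha)+o(1)}$ for $0\le\alpha\le1/2$. For arbitrary parameters, we also show that the oracle classifies nodes almost as well from their own degrees as from the whole network.

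## 1 Introduction

Network data typically contain a few highly connected units and many that are hard to tell apart. The Erdős–Rényi model gives all nodes one parameter and cannot express this heterogeneity. The β-model gives every node its own parameter. Its maximum likelihood estimator (MLE) is consistent and asymptotically normal in dense networks (Chatterjee et al., 2011; Yan and Xu, 2013), but it fits $n$ parameters even when few are needed.

Several methods lie between these extremes. Chen et al. (2021) allow a sparse set of nodes to exceed a common baseline. Stein et al. (2020) and Shao et al. (2021) use $\ell_1$ and $\ell_2$ penalties. Shang, Chen and Wen (2026) introduce Homogeneous Pursuit, which permits sparse deviations of either sign and selects their number by an information criterion. They propose several homogeneous groups as a direction for further work. For sparse networks, Feng et al. (2026) obtain the minimax rate for a single parameter, and they note that existing grouped estimators need the groups to be known.

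Two problems remain.

1. **The limit of pooling.** Existing guarantees are rates over prescribed classes. They do not say how much can be gained at a given parameter, particularly when groups overlap or are only approximately homogeneous.
2. **Attaining the limit.** A method should not need the pattern of homogeneity as an input or require a combinatorial search. It should also handle isolated nodes, and hubs whose parameters grow like $\log n$.

Our contributions are as follows.

1. We correct the MLE by a ratio of smoothed degree counts. The resulting estimator matches the permutation oracle with leading constant one, at every parameter with $\max_i\beta_i\le\frac12\log n$.
2. We determine the exponent of the minimax regret. It has a phase transition at $\max_i\beta_i=\frac14\log n$, beyond which a single hub creates the main obstacle. At $\frac12\log n$ the regret reaches $n^{1-o(1)}$, essentially the cost of fitting every node separately.
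3. We prove that the oracle's posterior for a node depends almost entirely on its own degree. This result needs no condition on the parameters.

The benchmark comes from compound decision theory (Robbins, 1951; Hannan and Robbins, 1955; Greenshtein and Ritov, 2009) and competitive distribution estimation (Orlitsky and Suresh, 2015). The closest results are those of Han, Niles-Weed, Shen and Wu (2025) and Liang and Han (2025), for independent Poisson or Gaussian observations. We follow their strategy of passing through a coordinatewise oracle. Han and Zhang (2026) compete with the coordinatewise oracle under Gaussian dependence, and show that it can be far worse than the full oracle. In a network the degrees are dependent, and the law of each involves all the unknown parameters. To our knowledge, no comparison with the permutation oracle was known in this setting.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendices.

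## 2 Model and Methodology

### 2.1 Model setting

Let $n\ge3$ and $\ell=\log n$. Write $\theta_i=e^{\beta_i}$, $g(y)=y/(1+y)$ and $w(y)=y/(1+y)^2$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $p_{ij}=g(\theta_i\theta_j)$. The degree $d_i$ has mean $\lambda_i$, variance $v_i$ and mass function $P_i$. The likelihood is

$$P_\theta(A)=\prod_i\theta_i^{d_i}\Big/\prod_{i<j}(1+\theta_i\theta_j).\tag{1}$$

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence, and let $\beta_\pi$ be $\beta$ permuted by $\pi$. Define the risk, the oracle risk and the regret by

$$R(\hat p,\beta)=E_\beta\sum_{i<j}\mathrm{kl}(p_{ij}\|\hat p_{ij}),\qquad R^*(\beta)=\inf_{\hat p}\frac1{n!}\sum_\pi R(\hat p,\beta_\pi),\qquad \mathrm{Reg}=R-R^*.$$

We identify an estimator of $\beta$ with its fitted probabilities. An estimator is *equivariant* if relabeling the nodes relabels its output. Every equivariant estimator has risk at least $R^*(\beta)$, even if it was designed for this particular $\beta$. This applies to the methods of Section 1 with their best possible tuning.

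In the *oracle model*, $\pi$ is uniform, $\vartheta=\theta_\pi$ and $A\sim P_\vartheta$. The infimum above is attained by $p^*_{ij}=E[g(\vartheta_i\vartheta_j)\mid A]$. For equivariant $\hat p$,

$$\mathrm{Reg}(\hat p,\beta)=E\sum_{i<j}\mathrm{kl}(p^*_{ij}\|\hat p_{ij}).\tag{2}$$

Call a partition of the nodes *admissible* if it keeps equal parameters together and, within each class,

$$|\lambda_i-\lambda_j|\,\big(1-e^{-|\beta_i-\beta_j|}\big)\le1 .$$

Let $\kappa=\kappa(\beta)$ be the least number of classes in such a partition. The definition is modeled on $(\lambda_i-\lambda_j)(\beta_i-\beta_j)$, which is the Kullback–Leibler divergence caused by swapping the two parameters. If $\beta$ has $K$ distinct values, then $\kappa\le K$.

### 2.2 Algorithm without a sparsity level

Let $N(k)$ be the number of nodes of degree $k$. For Poisson counts, Good (1953) and Robbins (1956) replace an observed count $k$ by $(k+1)N(k+1)/N(k)$. We apply the same proportional correction to the MLE of $\theta_i$.

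At large degrees the counts must be smoothed, as in Good (1953) and Acharya et al. (2013). We iterate the twicing of Tukey (1977). With $F_h(j)=(h-|j|)_+/h^2$ and $q=\lceil40\ell\rceil$, put

$$\Gamma_h=\delta_0-(\delta_0-F_h)^{*q},\qquad \hat f_h=\Gamma_h*N,$$

where $*$ is convolution on $\mathbb Z$. A degree, or a node having it, is *low* if it is at most $\ell^{10}$ and *high* otherwise.

**Algorithm 1 (degree-smoothed MLE).**

1. Set $\tilde\theta_i=0$ at isolated nodes. At the other nodes, let $\tilde\theta$ maximize (1) subject to $n^{-2}\le\theta_i\le n$. Put $\tilde S=\sum_j\tilde\theta_j$ and $\tilde v_i=\sum_{j\ne i}w(\tilde\theta_i\tilde\theta_j)$.
2. For each observed low degree $k$, put $\hat T(k)=\min\{(k+1)N(k+1)/N(k),\ \ell^{11}\}$. At low nonisolated nodes, set $\gamma_i=\hat T(d_i)/d_i$.
3. At a high node, put $h=\lceil\sqrt{\tilde v_i}/\ell^4\rceil$ and $\varepsilon_i=\min\{1/2,\ \ell^2/\sqrt{\tilde v_i}\}$. Let $\gamma_i$ be the projection of
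$$\frac{(d_i+1)\hat f_h(d_i+1)}{d_i\,\hat f_h(d_i)}$$
onto $[1-\varepsilon_i,1+\varepsilon_i]$. If the denominator is not positive, set $\gamma_i=1$.
4. At nonisolated nodes, set $\hat\theta_i=\gamma_i\tilde\theta_i$. At isolated nodes, set $\hat\theta_i=\hat T(0)\min\{\tilde t,3/\tilde S\}$, where $\tilde t$ is the value of $\tilde\theta$ at degree one. If $N(1)=0$, set these coordinates to zero.
5. Return $\hat\beta_i=\log\max\{\hat\theta_i,n^{-5}\}$.

**Remark 2.1.** The only optimization is step 1, which is convex in $\beta$. Its solution is unique: the objective is strictly convex when at least three nodes are nonisolated, and a single edge is fitted at the upper corner of the box. Hence equal degrees receive equal estimates, and $\hat\beta$ is equivariant.

## 3 Theoretical properties

Throughout, $c$ and $C$ are positive absolute constants. The estimator is analyzed under one condition.

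**Condition 3.1.** $B:=\max\{0,\max_i\beta_i\}\le\frac12\log n$.

There is no lower bound on any $\beta_i$, and the algorithm does not use $B$. If $\max_i\lambda_i\le\Delta$, the condition implies

$$\kappa\le\min\{K,\ 3+3\sqrt{\Delta\log n}\}.\tag{3}$$

To see this, put all nodes with $\lambda_i\le1$ in one class. The others have $\beta_i\in[-3\ell/2,\ell/2]$. Classify them by $(\lfloor\lambda_i/a\rfloor,\lfloor a\beta_i\rfloor)$ with $a=\sqrt{\Delta/\ell}$, and note that both coordinates increase with $\beta_i$.

### 3.1 Main results

**Theorem 3.1.** *Under Condition 3.1, the output of Algorithm 1 satisfies*

$$R(\hat\beta,\beta)\le R^*(\beta)+\mathcal R_n(\beta),\qquad \mathcal R_n(\beta)=C(\log n)^C\big(\kappa(\beta)+e^{2B}\big).$$

Thus, when $B$ is bounded, not knowing the values and sizes of $K$ groups costs at most $K$ times a power of $\log n$, however much the groups overlap. With no group structure at all, the cost is at most $\sqrt n$ times such a power.

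**Corollary 3.2.** *Assume Condition 3.1.*

1. *For every permutation-invariant set $\Theta$ of such parameters,*
$$\sup_\Theta R(\hat\beta,\beta)\le\inf_{\hat p}\sup_\Theta R(\hat p,\beta)+\sup_\Theta\mathcal R_n .$$
2. *If the values of $\beta$ have multiplicities $n_1,\dots,n_K$, then*
$$R(\hat\beta,\beta)\le\log\frac{n!}{n_1!\cdots n_K!}+\mathcal R_n(\beta).$$
3. *If $\|\beta\|_\infty\le M$, then for every equivariant estimator $\check\beta$,*
$$E\|\hat\beta-\beta\|_2^2\le E\|\check\beta-\beta\|_2^2+C_M(\log n)^C\kappa/n .$$

Part 1 gives the exact minimax constant on every such class whose minimax risk dominates the remainder. Part 3 covers the bounded parameters analyzed by Shang et al. (2026), without their assumption that the support has been identified.

Both terms of the remainder are necessary.

**Theorem 3.3.**

1. *Let $K\ge2$ and $C\log n\le\Delta\le n$. Every estimator has regret at least $c\min\{K,\sqrt{\Delta/\log n}\}$ at some $\beta\le0$ with at most $K$ values and $\max_i\lambda_i\le\Delta$.*
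2. *For each $\epsilon\in(0,1)$ there are positive constants $c_\epsilon,K_\epsilon,B_\epsilon$ with the following property. If $B_\epsilon\le B\le\frac12\log n$, every estimator has regret at least $c_\epsilon e^{(2-\epsilon)B}$ at some $\beta\le B$ with at most $K_\epsilon$ values and only one positive coordinate.*

Theorems 3.1 and 3.3, together with (3), give the phase diagram.

**Corollary 3.4.** *For each fixed $\alpha\in[0,1/2]$,*

$$\inf_{\hat p}\ \sup_{\max_i\beta_i\le\alpha\log n}\mathrm{Reg}(\hat p,\beta)=n^{\max(1/2,\,2\alpha)+o(1)},$$

*and Algorithm 1 attains this rate for every such $\alpha$.*

The hub obstruction is a failure of identification. The neighbors of a hub may have so few other edges that only a bounded number of moments of their parameters can be learned. The oracle uses more than these moments.

### 3.2 Recovery of heterogeneous nodes and groups

The next theorem is the main tool behind Theorem 3.1. Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

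**Theorem 3.5.** *Let $\beta\in\mathbb R^n$ be arbitrary, and let $\mathcal C$ be an admissible partition. In the oracle model, given $(\vartheta,A)$, draw independent labels $y_i$ from laws depending only on $\vartheta_i$. Suppose that at most two labels can occur in each class. Then*

$$\sum_iE\,H^2\big(\mathrm{Law}(y_i\mid A),\ \mathrm{Law}(y_i\mid d_i)\big)\le C|\mathcal C|\log^2n .$$

For a labeling $\chi(\beta_i)$, let $\mathrm{Err}^*$ be the least expected number of misclassified nodes in the oracle model. The best rule based on a node's own degree has expected error

$$\mathrm{Err}_{\deg}=n-\sum_k\max_a\sum_{i:\chi(\beta_i)=a}P_i(k).$$

**Corollary 3.6.** *If $\chi$ takes at most two values on each class of $\mathcal C$, then*

$$0\le\sqrt{\mathrm{Err}_{\deg}}-\sqrt{\mathrm{Err}^*}\le C\sqrt{|\mathcal C|}\,\log n .$$

For support recovery, take $\chi(\beta_i)=1\{\beta_i\ne\beta_0\}$ and $|\mathcal C|=\kappa$. For group recovery, take $\chi(\beta_i)=\beta_i$ and $|\mathcal C|=K$. In either case the explicit quantity $\mathrm{Err}_{\deg}$ is the optimal error up to a factor $1+o(1)$ whenever it dominates $|\mathcal C|\log^2n$.

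## 4 Conclusion and Discussion

One correction of the MLE obtains, up to the stated remainder, all the risk reduction available to any equivariant form of homogeneous pursuit. The remainder is governed by the number of distinguishable parameter values and by the largest hub.

The results have several limitations. The logarithmic powers in Algorithm 1 were chosen to simplify the proof, and we have not studied its finite-sample performance. The hub term is sharp in its worst-case exponent, but it need not be tight at a particular parameter. Corollary 3.6 compares two oracle classifiers and does not provide an adaptive one. Extensions to covariates and directed networks remain open.

## A Proofs of main results

### A.1 Notation and elementary tools

We may assume that $n$ is large. We write $X\lesssim Y$ for $X\le C\ell^CY$. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants.

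**A distance between odds.** Define

$$\rho^2(x,y)=\frac{(\sqrt x-\sqrt y)^2}{(1+x)(1+y)},\qquad \mathcal D(a,a')=\sum_{i<j}\rho^2(a_ia_j,a'_ia'_j).$$

Since $\rho=|\sin(\arctan\sqrt x-\arctan\sqrt y)|$, both $\rho$ and $\sqrt{\mathcal D}$ satisfy the triangle inequality. Bernoulli laws with odds $x,y$ have Hellinger affinity $\sqrt{1-\rho^2}$. The usual comparisons of divergences give

$$\rho^2\le\mathrm{kl}(g(x)\|g(y))\le\frac{(g(x)-g(y))^2}{w(y)},\qquad \mathrm{kl}(g(x)\|g(y))\le C\ell\rho^2\ \text{ if }|\log y|\le10\ell .\tag{A.1}$$

We also have $\rho^2\le2|g(x)-g(y)|$ and $|\sqrt{w(x)}-\sqrt{w(y)}|\le\rho$. For $\gamma\in[1/4,4]$, $\rho^2(\gamma x,x)\le C(\gamma-1)^2w(x)$. Step 5 of the algorithm moves $\hat\theta$ by at most one in $\mathcal D$, and the last bound of (A.1) applies to its output.

**Classes.** The function $s\mapsto\log w(e^s)$ is 1-Lipschitz. Integrating $w$ on the logarithmic scale therefore gives

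$$g(yz)-g(xz)\ge(1-x/y)\,w(tz)\qquad(x\le t\le y).\tag{A.2}$$

Suppose the values $\theta_i$ in an admissible class range from $a$ to $a'$, with expected degrees from $\lambda$ to $\lambda'$. Put $\omega=1-a/a'$. For each member $i$, (A.2) gives $\lambda'-\lambda\ge\omega(v_i-1/2)$. Termwise comparison gives $\lambda\ge(1-\omega)\lambda'$. Consequently

$$\omega(\lambda'-\lambda)\le1,\qquad\omega^2v_i\le3/2,\qquad\sqrt{\lambda'}-\sqrt\lambda\le1.\tag{A.3}$$

**Concentration.** Every edge belongs to two rows of $A$. If $X_i\ge0$ depends only on row $i$ and on private randomness, Finner's (1992) inequality gives, at a fixed parameter,

$$E\prod_iX_i\le\prod_i(EX_i^2)^{1/2}.\tag{A.4}$$

Apply it to exponential moments, as in Gavinsky et al. (2015). For $|\psi_i|\le M$, with probability at least $1-n^{-50}$,

$$\Big|\sum_i\big(\psi_i(d_i)-E\psi_i(d_i)\big)\Big|\le C\Big(\ell\sum_iE\psi_i(d_i)^2\Big)^{1/2}+CM\ell .\tag{A.5}$$

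If the $\psi_i$ are nonnegative, the square roots of the sum and of its mean then differ by at most $C\sqrt{M\ell}$.

**Variables with a short range.** If $\sqrt X$ lies in an interval of length $\delta$, then

$$\mathrm{Var}X\le2\delta^2EX,\qquad\big(\sqrt{E_PX}-\sqrt{E_QX}\big)^2\le8\delta^2H^2(P,Q).\tag{A.6}$$

The first bound follows from $(X-X')^2\le2\delta^2(X+X')$ for an independent copy $X'$. For the second, use $X-\inf X\le2\delta\sqrt X$ and Cauchy–Schwarz to obtain $(E_PX-E_QX)^2\le8\delta^2H^2(E_PX+E_QX)$.

### A.2 Proof of Theorem 3.5 and Corollary 3.6

**Step 1: labels from a small alphabet.** Fix a class, with $a,\omega$ as in (A.3). Bernstein's inequality and (A.3) give integers $0\le k_-\le k_+$ with $\omega(k_+-k_-)\le C\ell$, such that each member has degree in $[k_-,k_+]$ with probability at least $1-n^{-50}$. When node $i$ has its degree in this range, draw independently

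$$s_i\sim\mathrm{Bin}(d_i-k_-,\ 1-a/\vartheta_i).$$

Its mean is at most $C\ell$. Let $z_i$ record the class, $s_i$ and $y_i$. Set $z_i=\ast$ instead if the degree is out of range or $s_i>C'\ell$. For large $C'$, the event $\mathcal E$ that no $z_i$ equals $\ast$ has probability at least $1-n^{-40}$. The other labels form an alphabet of size $D\le C|\mathcal C|\ell$.

We have the factorization

$$t^k\binom{k-k_-}{s}\Big(1-\frac at\Big)^s\Big(\frac at\Big)^{k-k_--s}=\big[t^{k_-}(t-a)^s\big]\Big[\binom{k-k_-}{s}a^{k-k_--s}\Big].$$

Moreover, the denominator of (1) is the same for all permutations. Hence, on $\mathcal E$,

$$P(A,z)=U(z)\prod_iQ(z_i,d_i)$$

for a symmetric function $U$ and a nonnegative function $Q$. Let $n_e$ be the multiplicity of the letter $e$ in $z$. Keeping only the rearrangements of $z$ in the normalizing sum gives

$$P(z\mid A,\mathcal E)\le\frac{\prod_en_e!\ \prod_iQ(z_i,d_i)}{\mathrm{per}\,[Q(z_j,d_i)]_{i,j}}.\tag{A.7}$$

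There are finitely many outcomes. At the cost of a factor two in (A.7), we may therefore add a small constant to $Q$ and assume that it is positive.

**Step 2: matrix scaling.** Every positive square matrix can be scaled by rows and columns to be doubly stochastic (Sinkhorn, 1964). Every doubly stochastic matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Scaling approximations to permanents with few distinct columns were used for profile likelihoods by Anari et al. (2020).

Equal columns have equal scaling factors. The scaled matrix in (A.7) thus has entries $\nu_\alpha(z_j\mid d_i)/n_{z_j}$ for some $\alpha\in[0,\infty)^D$, where

$$\nu_\alpha(e\mid k)=\frac{\alpha_eQ(e,k)}{\sum_{e'}\alpha_{e'}Q(e',k)}.$$

Scaling leaves the ratio in (A.7) unchanged. The standard multinomial bound $\frac{n!}{\prod n_e!}\prod(n_e/n)^{n_e}\ge(n+1)^{-D}$ now yields

$$P(z\mid A,\mathcal E)\le2(n+1)^D\sup_\alpha\prod_i\nu_\alpha(z_i\mid d_i).$$

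**Step 3: removing the supremum.** Round each $\nu_\alpha(e\mid k)$ up to a multiple of $1/(nD)$ and divide by $1+1/n$. The results form a family $\mathcal N$ of subprobability kernels, and the product above decreases by at most a factor three. The rounding is determined by the signs of at most $M=nD(nD+1)$ linear forms in $\alpha$. Counting the faces of a hyperplane arrangement gives $|\mathcal N|\le(2M+1)^D$.

Let $\nu(e\mid k)=P(z_1=e\mid d_1=k,\ z_1\ne\ast)$. For $\nu'\in\mathcal N$, (A.4) and the arithmetic–geometric mean inequality give

$$E\Big[1_{\mathcal E}\prod_i\sqrt{\tfrac{\nu'}{\nu}(z_i\mid d_i)}\ \Big|\ \vartheta\Big]\le\Big(\frac1n\sum_iE\Big[1_{z_i\ne\ast}\tfrac{\nu'}{\nu}(z_i\mid d_i)\ \Big|\ \vartheta\Big]\Big)^{n/2}\le1 .$$

The last step holds because the average over $i$ of the conditional laws of $(z_i,d_i)$ is the unconditional law of $(z_1,d_1)$. Sum over $\mathcal N$ and apply Jensen's inequality to obtain

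$$E\Big[\log\frac{P(z\mid A,\mathcal E)}{\prod_i\nu(z_i\mid d_i)}\ \Big|\ \mathcal E\Big]\le\log\big(6(n+1)^D\big)+2\log(2|\mathcal N|)\le CD\ell .$$

Relative entropy against a product dominates the sum of the marginal relative entropies, and each of these dominates $H^2$. Passing from $z_i$ to $y_i$ can only decrease $H^2$. Removing the conditioning on $\mathcal E$ and on $z_i\ne\ast$ costs a constant factor and $O(nP(\mathcal E^c))$. This proves the theorem.

For the corollary, note that $|\sqrt{P(y\ne a)}-\sqrt{Q(y\ne a)}|\le H(P,Q)$ for each label $a$. Minimize over $a$, and apply Minkowski's inequality to the sum over $i$ and the expectation. ∎

### A.3 Proof of Theorem 3.1

The lemmas stated here are proved in Appendix B. Put $b=e^B$ and $S=\sum_j\theta_j$, and define

$$\mu(x)=\sum_jg(x\theta_j),\quad V(x)=x\mu'(x)=\sum_jw(x\theta_j),\quad u(x)=\min\{1,bx\},\quad\eta(x)=\frac{u(x)}{V(x)},$$

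with $\eta(0)=b/S$. For $x,y\le2b$,

$$\frac{u(x)u(y)}{16b^2}\le w(xy)\le g(xy)\le2u(x)u(y).\tag{A.8}$$

It follows that $V(\theta_i)\ge u(\theta_i)\sum_ju(\theta_j)/(16b^2)$. This gives the bound responsible for the hub term:

$$\sum_iV(\theta_i)\eta(\theta_i)^2=\sum_iu(\theta_i)\eta(\theta_i)\le16b^2.\tag{A.9}$$

Call node $j$ *light* if $\theta_j\le1/b$ and *heavy* otherwise. Let $S_{\rm lt}$ be the sum of the light parameters, and let $n_+$ be the number of nonisolated nodes.

**Lemma 1.** $R(\hat\beta,\beta)\lesssim1+En_+$.

**The degenerate case.** Put $L=\ell^{13}$, and suppose that $V(x)<L$ for some $x\in[1/b,2b]$. Then (A.8) shows that there are at most $16b^2L$ heavy nodes. Termwise bounds give $V(x)\ge xS_{\rm lt}/9$ and $V(x)\ge S/(4xb^2)$, so $SS_{\rm lt}\le36b^2L^2$. The expected total degree of the light nodes is at most $SS_{\rm lt}$. Thus $En_+\lesssim b^2$, and Lemma 1 proves the theorem.

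**The regular case.** From now on, $V\ge L$ on $[1/b,2b]$. Put $S_0=S_{\rm lt}+\ell/S$. Then $S\ge bL$, and on $[0,2b]$,

$$\eta\le4/L,\qquad\mu'\ge L/(2b),\qquad\mu'\ge cS_0 .$$

On $[0,2/b]$ we have $\mu'\asymp S$ and $\eta\asymp b/S$.

For a degree $k$, define

$$x_k=\mu^{-1}(k),\quad V_k=V(x_k),\quad\sigma_k=\mu'(x_k),\quad\eta_k=\eta(x_k),$$

$$f(k)=\sum_iP_i(k),\quad T(k)=\frac{(k+1)f(k+1)}{f(k)},\quad r(k)=\frac{\sum_i\theta_iP_i(k)}{f(k)}=E[\vartheta_1\mid d_1=k].$$

Write $\xi_i=x_{d_i}$ and $\mathcal K=\{k:f(k)\ge n^{-12}\}$. Let

$$W_k=\{k':|k'-k|\le1+\sqrt{V_k}/\ell^2\},\qquad I_k=\{i:\max_{k'\in W_k}P_i(k')\ge n^{-40}\}.$$

The plausible parameters at degree $k$ will lie in

$$J_k=\begin{cases}[0,\ \ell^{12}/S],&k\text{ low},\\ x_k\,[1-\ell^3V_k^{-1/2},\ 1+\ell^3V_k^{-1/2}],&k\text{ high}.\end{cases}$$

Let $\mathcal G$ be the event that $d_i\in\mathcal K$ and $P_i(d_i)\ge n^{-40}$ for all $i$, and that the $O(n^2)$ concentration bounds used in B.2–B.6 hold. Then $P(\mathcal G^c)\le n^{-10}$. Each of these bounds concerns a sum $\sum_i\psi(\theta_i,d_i)$, with $\psi$ determined by the multiset of parameters. In the oracle model, $\mathcal G$ therefore depends only on the multiset of pairs $(\vartheta_i,d_i)$.

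**Lemma 2.** *Let $k\in\mathcal K$, and fix an admissible partition with $\kappa$ classes.*

*(a) We have $x_k\le3b/2$, and $V_k\ge\ell^{10}/2$ if $k$ is high.*

*(b) Let $t$ be $r(k)$ or a value in the class of some $i\in I_k$. Then $t\le C\ell^{10}/S$ if $k$ is low, and $|\log(t/x_k)|\le C\sqrt{\ell/V_k}$ if $k$ is high. In particular, $t\in J_k$.*

*(c) The sum of $V_k^{-1/2}$ over high $k\in\mathcal K$ is $\lesssim\kappa$.*

*(d) On $\mathcal G$, $\sum_{j\ \rm light}\xi_j+\ell/S\asymp S_0$ and $\sum_ju(\xi_j)\eta(\xi_j)\le Cb^2$. Moreover, for $0<x\le2b$,*

$$\sum_jw(x\xi_j)\asymp V(x),\qquad\sum_jw(x\theta_j)\eta(\theta_j)\le Cu(x)+C\sum_jw(x\xi_j)\eta(\xi_j).$$

We use three consequences repeatedly. On $\mathcal G$, low nodes are light. As $x$ ranges over $J_k$, the quantities $\mu'(x)$, $\eta(x)$ and $1+xy$, for any $y\le2b$, vary by bounded factors. Over the same range, $\sqrt x$ varies by $\lesssim\sigma_k^{-1/2}$.

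**Lemma 3.** *Put $\phi_k=k/x_k$ for $k\ge1$, and $\phi_0=\phi_1$. For all $i$ and $0\le k\le\mu(1.9b)$,*

$$(k+1)P_i(k+1)/P_i(k)=\theta_i\phi_k(1+O(\eta_k)).$$

*Consequently $T(k)=r(k)\phi_k(1+O(\eta_k))$.*

**Lemma 4.** *On $\mathcal G$, each observed low degree satisfies $N(k)\big(\sqrt{\hat T(k)}-\sqrt{T(k)}\big)^2\lesssim1$. If $d_i=k$ is high and $\tilde v_i\asymp V_k$, then*

$$V_k\big(\gamma_i-T(k)/k\big)^2\lesssim\frac1{\sqrt{V_k}\,f(k)} .$$

**Lemma 5.** *On $\mathcal G$, $\mathcal D(\tilde\theta,\xi)\lesssim b^2$.*

**Lemma 6.** *In the oracle model, write $E'=E[\,\cdot\mid A,\mathcal G]$ and $m_i=E'\vartheta_i$. Let $o_{ij}$ be the odds of the probability $E'g(\vartheta_i\vartheta_j)$. Then $\sum_{i<j}\rho^2(o_{ij},m_im_j)\lesssim b^2$.*

Conditioning on $\mathcal G$ changes the posterior mean of a $[0,M]$-valued variable by at most $MP(\mathcal G^c\mid A)$. Since $b\le\sqrt n$ and $\sigma_k\le S\le n^{3/2}$, such changes contribute $O(1)$ in expectation to all sums below. So does the event $\mathcal G^c$. By (2), (A.1) and Lemma 6, it remains to prove

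$$E\,1_{\mathcal G}\mathcal D(\hat\theta,m)\lesssim\kappa+b^2.\tag{A.10}$$

Put $\mathcal W(a,a')=\sum_i\sigma_{d_i}(\sqrt{a_i}-\sqrt{a_i'})^2$ and $r_i=r(d_i)$.

**Step 1: from the oracle to a function of one degree.** Randomly round $\vartheta_i$ to the smallest or largest value in its class, preserving its mean, and call the result $y_i$. Then $E[y_i\mid A]=E[\vartheta_i\mid A]$ and $E[y_i\mid d_i]=r_i$.

For $d_i\in\mathcal K$, project $y_i$ onto $J_{d_i}$. By Lemma 2(b), this changes nothing on $\mathcal G$. Apply (A.6) to the projected variable and use Theorem 3.5. This gives

$$E\,1_{\mathcal G}\mathcal W(m,r)\lesssim\kappa.\tag{A.11}$$

**Step 2: an idealized estimator.** Work on $\mathcal G$. Call a high node $i$ *bad* if $\sum_{j\ne i}\rho^2(\tilde\theta_i\tilde\theta_j,\xi_i\xi_j)>1$. Lemma 5 shows that there are $\lesssim b^2$ bad nodes. At every other high node,

$$\Big|\sqrt{\tilde v_i}-\Big(\sum_{j\ne i}w(\xi_i\xi_j)\Big)^{1/2}\Big|\le1,$$

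so $\tilde v_i\asymp V_{d_i}$ by Lemma 2(d).

Put $\gamma_i^\circ=1$ at bad nodes and $\gamma_i^\circ=\gamma_i$ at the other nonisolated nodes. Define $\theta_i^\circ=\gamma_i^\circ\xi_i$ at nonisolated nodes and $\theta_i^\circ=\hat T(0)x_1$ at isolated ones. Then $\theta_i^\circ\in J_{d_i}$.

Let $\bar r_i=T(d_i)/\phi_{d_i}$. In $\mathcal W(\theta^\circ,\bar r)$, each bad node contributes $\lesssim1$. By Lemma 4, all low nodes together contribute $\lesssim1$. The remaining nodes contribute

$$\lesssim\sum_{k\in\mathcal K\ \rm high}\frac{N(k)}{\sqrt{V_k}f(k)},$$

whose expectation is $\lesssim\kappa$ by Lemma 2(c). Also, Lemma 3 and (A.9) give

$$E\,1_{\mathcal G}\mathcal W(\bar r,r)\le C\sum_{k\in\mathcal K}f(k)r(k)\sigma_k\eta_k^2\le C+C\sum_iV(\theta_i)\eta(\theta_i)^2\le Cb^2.$$

Together with (A.11), this yields $E\,1_{\mathcal G}\mathcal W(\theta^\circ,m)\lesssim\kappa+b^2$.

**Step 3: from nodes to edges.** At high nodes, $m_j\asymp\theta_j^\circ\asymp\theta_j$. Over the low nodes, $\sum m_j\le S_{\rm lt}$ and

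$$\sum_{j\ \rm low}\theta_j^\circ\le\frac CS\sum_{k\le\ell^{10}}(k+1)N(k+1)\le C\sum_{j\ \rm light}\xi_j\le CS_0 .$$

Hence $\sum_j(m_j+\theta_j^\circ)/(1+\xi_i\theta_j)^2\le C\sigma_{d_i}$ for every $i$. Changing the two factors of each product one at a time gives

$$\mathcal D(\theta^\circ,m)\le C\sum_{i,j}\big(\sqrt{\theta_i^\circ}-\sqrt{m_i}\big)^2\frac{m_j+\theta_j^\circ}{(1+\xi_i\theta_j)^2}\le C\,\mathcal W(\theta^\circ,m).$$

**Step 4: $\mathcal D(\hat\theta,\theta^\circ)\lesssim b^2$ on $\mathcal G$.** For two nonisolated nodes, put $x=\tilde\theta_i\tilde\theta_j$ and $y=\xi_i\xi_j$. Call the pair *exceptional* if it contains a low node and $x>1$. For such a pair $y\le2/\ell$, so $\rho^2(x,y)\ge c$. Thus there are $\lesssim b^2$ exceptional pairs, each contributing at most one.

For any other pair, either all the factors $\gamma,\gamma^\circ$ lie in $[1/2,3/2]$, or $x,y\le1$ and the factors are $\lesssim1$. In both cases,

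$$\rho^2(\gamma_i\gamma_jx,\gamma_i^\circ\gamma_j^\circ y)\lesssim Z_{ij}:=\rho^2(x,y)+w(x)\big(\varepsilon_i^21_{i\ \rm bad}+\varepsilon_j^21_{j\ \rm bad}\big).$$

Since $\varepsilon_i^2\tilde v_i\le\ell^4$, we have $\sum Z_{ij}\lesssim b^2$.

For pairs containing an isolated node, we use $N(0)\hat T(0)\le N(1)$. Their odds sum to $\lesssim N(1)$ under $\hat\theta$, by (B.2) below. The same holds under $\theta^\circ$, because $x_1\sum_j\theta_j^\circ\le C$. If one degree-one node lies in an exceptional pair, then all of them do, so $N(1)\lesssim b^2$ and we are done. The case $N(1)\le1$ is also covered.

Otherwise $\tilde t\tilde\theta_j\le1$ for every $j$. Inequality (B.1) below then gives $\tilde t\tilde S\le3$, so isolated nodes receive $\hat T(0)\tilde t$. Their pairs contribute at most

$$N(1)\sum_{j:d_j>0}\Big(\sqrt{\tilde t\hat\theta_j}-\sqrt{x_1\theta_j^\circ}\Big)^2+N(1)^2(\tilde t-x_1)^2\lesssim\sum_{i:d_i=1}\ \sum_{j\ne i:\,d_j>0}Z_{ij}\lesssim b^2.$$

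Steps 2–4 prove (A.10), and hence the theorem. ∎

### A.4 Proof of Corollary 3.2

Part 1 holds because an average risk over permutations is at most the maximum risk over $\Theta$.

For part 2, order the pairs $e$, and let $A'$ be a conditionally independent copy of $A$ given $\vartheta$. With $\mathsf H$ denoting entropy,

$$R^*=\sum_e\big[\mathsf H(A'_e\mid A)-\mathsf H(A'_e\mid\vartheta)\big]\le\sum_e\big[\mathsf H(A_e\mid A_{<e})-\mathsf H(A_e\mid\vartheta)\big]=I(\vartheta;A)\le\mathsf H(\vartheta).$$

For part 3, let constants depend on $M$. For large $n$ the regular case applies, and $V_k\asymp n$ on $\mathcal K$. Put $\delta_i=\hat\beta_i-\log m_i=O(\ell)$. Since $m_i\asymp1$,

$$(n-2)\|\delta\|_2^2\le\sum_{i<j}(\delta_i+\delta_j)^2\lesssim\mathcal D(e^{\hat\beta},m).$$

Taylor expansion on $J_{d_i}$ gives $|E'\log\vartheta_i-\log m_i|\lesssim1/n$. By (A.10), $E\|\hat\beta-E[\log\vartheta\mid A]\|_2^2\lesssim\kappa/n$. This is the excess Bayes risk under squared error, and an equivariant estimator's Bayes risk equals its risk at $\beta$. ∎

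### A.5 Proof of Theorem 3.3

**Part 1.** Take small constants $c_1,c_2$. Put $t=\frac12\sqrt{\Delta/n}$ and $s=\min\{K-1,\lfloor c_1\sqrt{\Delta/\ell}\rfloor\}\ge1$. For $\omega\in\{0,1\}^s$, let

$$\theta_i=t\Big(1+\frac i{2s}+\frac{c_2\omega_i}{\sqrt\Delta}\Big)\quad(i\le s),\qquad\theta_i=t\quad(i>s).$$

These parameters belong to the stated class. Distinct values have expected degrees at least $c\Delta/s\ge(c/c_1)\sqrt{\Delta\ell}$ apart. For small $c_1$, an oracle that sorts the degrees therefore recovers the assignment with probability at least $1-n^{-10}$. Its loss is always $O(n^2)$, so $R^*=O(n^{-8})$.

Flipping $\omega_i$ changes the law of $A$ by $O(c_2^2)$ in Kullback–Leibler divergence. The vector $(\sqrt{p_{ij}})_{j>s}$ depends only on $\omega_i$, and the flip moves it by a squared distance of order $c_2^2$. These vectors involve disjoint pairs, and $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$. Assouad's lemma gives maximum risk at least $cs$.

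**Part 2.** Put $b=e^B$, $m=\lfloor b^{2-\epsilon}\rfloor$ and $s=\lceil3/\epsilon\rceil$. Limits below are as $b\to\infty$, uniformly in $n\ge b^2$.

The span of the functions $o^k/(1+o)$, $0\le k\le s$, contains the constants. It does not contain $g(o)^2$, which has a double pole. Hence there are finitely supported probability measures $G_0,G_1$ on $[1,2]$ that agree on this span but give different values to

$$\zeta_a=\int g^2\,dG_a\Big/\int g\,dG_a,\qquad a=0,1.$$

Define a prior $\Pi_a$ as follows. One hub has parameter $\theta=b$. There are $m$ ordinary nodes with $\theta_j=o_j/b$, where the $o_j$ are independent draws from $G_a$. All other nodes have $\theta=n^{-2}$. The nodes are then permuted uniformly.

We first show that the two laws of $A$ are close. Fix the roles of the nodes, and switch one $o_j$ from $G_0$ to $G_1$ conditionally on all other parameters. Only row $j$ is affected. For nodes $l$ other than $j$ and the hub, put $t_l=\theta_l/b$. Then $\tau=\sum_lt_l\le3b^{-\epsilon}$. A row with hub indicator $e$ and set $U$ of other neighbors has probability

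$$\frac{o^e}{1+o}\prod_{l\in U}(ot_l)\prod_l(1+ot_l)^{-1}.$$

Expand the two products in powers of $o$. Terms of degree below $s$ have equal integrals under $G_0$ and $G_1$. The absolute coefficients, summed over $U$, are dominated by those of $\prod_l(1+ot_l)/(1-ot_l)$. At $o=1/(2\tau)$ this product is at most $e^{3/2}$. The remaining terms therefore contribute $O((4\tau)^s)$ on $[1,2]$. After $m$ switches, the total variation distance is $O(m(4\tau)^s)=o(1)$.

Under either prior, the following hold with probability tending to one:

- the hub is the unique node of largest degree;
- the nodes with parameter $n^{-2}$ are isolated;
- the hub has at least $m/4$ neighbors of degree one.

For such a neighbor $j$, the posterior of $o_j$ given the roles and the other parameters is proportional to $g(o)(1+O(\tau))\,G_a(do)$. By Markov's inequality, the three events have posterior probability $1-o(1)$ outside a set of graphs of probability $o(1)$. On a set of graphs of probability $1-o(1)$ under both priors, the Bayes estimates $p^{(a)}$ thus equal $\zeta_a+o(1)$ on a common set of at least $m/4$ edges.

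The oracle additionally knows the multiset of parameters. Hence the $\Pi_a$-average of $R^*$ is at most the Bayes risk under $\Pi_a$. The maximum regret of $\hat p$ is consequently at least

$$\frac12\sum_{a=0}^1E_{\Pi_a}\sum_{i<j}\mathrm{kl}(p^{(a)}_{ij}\|\hat p_{ij})\ge c\,m(\zeta_0-\zeta_1)^2$$

for large $b$, by Pinsker's inequality and the total variation bound. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

At each nonisolated node,

$$\sum_{j\ne i}g(\tilde\theta_i\tilde\theta_j)\le d_i.\tag{B.1}$$

This is the first-order condition unless $\tilde\theta_i=n^{-2}$, in which case the sum is at most one.

Let $M_0$ be the sum of $\hat\theta_i$ over isolated nodes. Then $M_0\le N(1)\min\{\tilde t,3/\tilde S\}$, while $N(1)\tilde t\le\tilde S$. Therefore

$$M_0^2+M_0\sum_{j:d_j>0}\hat\theta_j\lesssim N(1).\tag{B.2}$$

In $\mathcal D(\hat\theta,\tilde\theta)$, pairs of high nodes contribute at most $C\sum_i\varepsilon_i^2\tilde v_i\lesssim n_+$. Pairs containing an isolated node contribute $\lesssim n_+$ by (B.2). The remaining pairs contain a low node and contribute $\lesssim n_+$ by (B.1).

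It remains to bound $\mathcal D(\tilde\theta,\theta)$. Consider vectors $\theta'$ whose nonzero coordinates lie on a logarithmic grid of mesh $n^{-2}$ in $[n^{-2},n]$. At most $n^{Cs}$ of them have $s$ nonzero coordinates. Each satisfies $E\sqrt{P_{\theta'}(A)/P_\theta(A)}\le e^{-\mathcal D(\theta',\theta)/2}$. With probability at least $1-n^{-3}$, all of them therefore satisfy

$$\mathcal D(\theta',\theta)\le\log\frac{P_\theta(A)}{P_{\theta'}(A)}+C(s+1)\ell .$$

Compare $\tilde\theta$ with the feasible vector equal to $\max\{\theta_i,n^{-2}\}$ at nonisolated nodes and zero elsewhere. By (1), $\log(P_\theta(A)/P_{\tilde\theta}(A))\le n_+$. Rounding $\tilde\theta$ to the grid changes the log-likelihood and $\sqrt{\mathcal D}$ by $O(1)$. Thus $E\mathcal D(\tilde\theta,\theta)\lesssim1+En_+$, and (A.1) completes the proof. ∎

### B.2 Proof of Lemma 2

Summing (A.2) gives

$$\mu(y)-\mu(x)\ge(1-x/y)\max\{V(x),V(y)\}\qquad(x\le y).\tag{B.3}$$

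By Bernstein's inequality, $P_i(k')\ge n^{-40}$ implies

$$|k'-\mu(\theta_i)|\le C\big(\sqrt{\ell V(\theta_i)}+\ell\big).\tag{B.4}$$

(a) Some $i$ has $P_i(k)\ge n^{-13}$. By (B.3), $\mu(3b/2)-\mu(\theta_i)\ge\frac13\max\{V(\theta_i),L\}$, which exceeds the right side of (B.4). Hence $x_k\le3b/2$. If $x_k\le1/b$, then $V_k\ge k/2$. Otherwise $V_k\ge L$.

(b) For low $k$ and $i\in I_k$, (B.4) gives $\lambda_i\le2\ell^{10}$. By (A.3), every value $t$ in its class has $\mu(t)\le4\ell^{10}<\mu(1/b)$. Hence $t\le8\ell^{10}/S$.

For high $k$, put $\bar V=\max\{V(\theta_i),V_k\}$. Then $|\mu(\theta_i)-k|\le C\sqrt{\ell\bar V}$, and (B.3) proves the claim for $\theta_i$. In particular $v_i\asymp V_k$, so (A.3) extends the claim to its class. Nodes outside $I_k$ have total weight at most $n^{-27}$ in the average defining $r(k)$, which proves the claim for $r(k)$.

(c) Choose one value $t$ from each class. By (b), each high $k\in\mathcal K$ has some such $t$ with $V_k\asymp V(t)$ and $|k-\mu(t)|\le C\sqrt{\ell V(t)}$. Each class therefore contributes $O(\sqrt\ell)$.

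(d) The total degree of the light nodes has mean $\asymp SS_{\rm lt}$. By Bernstein's inequality, its deviation is at most half its mean plus $C\ell$. On $\mathcal G$, light nodes have $\xi_j\le2/b$, so $\xi_j\asymp d_j/S$. This proves the first claim.

Heavy nodes have $\xi_j\asymp\theta_j$. For $t\le2/b$, we have $w(xt)\asymp xt$, $u(t)\asymp bt$ and $\eta(t)\asymp b/S$. The other claims now follow from the first claim and (A.9). The additive errors are absorbed because $x\ell/S=o(V(x))$ and $xb\ell/S^2\le u(x)$. ∎

### B.3 Proof of Lemma 3

By (B.3), $k+2\le\mu(2b)<n$. Let $e_k$ be the elementary symmetric polynomial in $(\theta_j)_{j\ne i}$, and let $e_k^{(j)}$ also omit $j$. Since $P_i(k)\propto\theta_i^ke_k$,

$$\frac{(k+1)P_i(k+1)}{P_i(k)}=\theta_i\sum_{j\ne i}\frac{\theta_je_k^{(j)}}{e_k}=\theta_i\sum_{j\ne i}\frac{\theta_j}{1+\theta_j\tau_j},\qquad\tau_j=\frac{e_{k-1}^{(j)}}{e_k^{(j)}},$$

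with $\tau_j=0$ for $k=0$.

For $k\ge1$, consider a sum of independent Bernoulli variables with odds $\tau_j\theta_l$, $l\ne i,j$. It gives equal mass to $k-1$ and $k$, so both are modes by log-concavity. Darroch (1964) proved that the mean of such a sum is within one of each mode. Hence $|\mu(\tau_j)-k|\le2$.

By the intermediate value theorem, we may replace all $\tau_j$ in the last sum by one $x$ with $|\mu(x)-k|\le2$. The sum then differs from $\Phi(x):=\sum_j\theta_j/(1+x\theta_j)=\mu(x)/x$ by at most

$$\min\{b,1/x\}=\eta(x)\mu'(x)\le\eta(x)\Phi(x).$$

Finally, $|\Phi'/\Phi|\le\min\{b,1/x\}$ and $|\mu''/\mu'|\le2\min\{b,1/x\}$. As functions of $\mu$, the logarithms of $\Phi$ and $\eta$ thus have derivatives $O(\eta)=O(1/L)$. It follows that $\eta(x)\asymp\eta_k$ and $\Phi(x)=\phi_k(1+O(\eta_k))$. Averaging with weights $P_i(k)/f(k)$ gives the statement about $T$. ∎

### B.4 Proof of Lemma 4

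For low $k\in\mathcal K$, Lemmas 2 and 3 give $T(k)\le C\ell^{10}$. Truncation at $\ell^{11}$ can therefore only reduce the error. By (A.5), $|\sqrt{N(j)}-\sqrt{f(j)}|\le C\sqrt\ell$ for all $j$. With $\zeta=f(k+1)/f(k)\lesssim1$, this gives $|\sqrt{N(k+1)}-\sqrt{\zeta N(k)}|\lesssim1$, which is the first claim.

Now fix a high $k\in\mathcal K$ and an integer $h\asymp\sqrt{V_k}/\ell^4$. A union bound over $h$ covers the bandwidth chosen from the data. Both $\hat f_h(k)$ and $\hat f_h(k+1)$ use only counts in $W_k$.

**Local flatness.** For $k'\in W_k$, (B.3) gives $x_{k'}=x_k(1+O(V_k^{-1/2}))$. By Lemmas 2 and 3,

$$P_i(k'+1)/P_i(k')=1+O\big(\sqrt{\ell/V_k}\big)\qquad(i\in I_k).$$

Hence $f\le Cf(k)$ on $W_k$. The same lemmas show that $\zeta=f(k+1)/f(k)$ and $T(k)/k$ are $1+O(\sqrt{\ell/V_k})$. In particular, $T(k)/k$ lies in the projection interval.

**Bias.** On $[-\pi,\pi]$, the Fourier transform of $F_h$ satisfies

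$$0\le\widehat F_h(t)\le\min\{1,\pi^2/(ht)^2\},\qquad1-\widehat F_h(t)\le h^2t^2/12 .$$

The characteristic function of $d_i$ has modulus at most $e^{-v_it^2/5}$ there. For $i\in I_k$, Fourier inversion yields

$$\|P_i-\Gamma_h*P_i\|_\infty\le\sup_t\,(h^2t^2/12)^qe^{-v_it^2/5}\le(h^2q/v_i)^q\le n^{-40}.$$

For $i\notin I_k$, $P_i<n^{-40}$ throughout $W_k$, and $\|\Gamma_h\|_\infty\le1$. The bias of $\hat f_h$ at $k$ and $k+1$ is thus at most $n^{-30}$.

**Fluctuations.** Let $\nabla$ be the forward difference. Since $0\le\widehat\Gamma_h\le q\widehat F_h$, Fourier inversion gives $\|\Gamma_h\|_\infty\lesssim h^{-1}$ and $\|\nabla\Gamma_h\|_\infty\lesssim h^{-2}$. By (A.5) and local flatness,

$$|\hat f_h(k)-f(k)|+h\,|\nabla\hat f_h(k)-\nabla f(k)|\lesssim\sqrt{f(k)/h}+1/h .$$

If $hf(k)$ exceeds a sufficiently large power of $\ell$, then $\hat f_h(k)\ge f(k)/2$ and

$$\Big|\frac{\hat f_h(k+1)}{\hat f_h(k)}-\zeta\Big|=\frac{|\nabla(\hat f_h-f)(k)-(\zeta-1)(\hat f_h-f)(k)|}{\hat f_h(k)}\lesssim\big(h^3f(k)\big)^{-1/2}.$$

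Otherwise the projection alone gives $(\gamma_i-T(k)/k)^2\lesssim h^{-2}\lesssim(h^3f(k))^{-1}$. Multiplying the squared error by $V_k$ proves the claim in both cases. ∎

### B.5 Proof of Lemma 5

**Step 1: $\xi$ nearly solves the likelihood equations.** Fix $x=x_k$ with $k\in\mathcal K\setminus\{0\}$, and put $G(y)=g(x\mu^{-1}(y))$. For $t\le2b$,

$$G'(\mu(t))=\frac{x}{(1+xt)^2\mu'(t)},\qquad|G''(\mu(t))|\le C\eta(t)G'(\mu(t)).$$

Set $\alpha_j=w(x\theta_j)/V(\theta_j)$ and $Z=\sum_j\alpha_ju(\theta_j)=\sum_jw(x\theta_j)\eta(\theta_j)$. On $\mathcal G$, Taylor expansion within $J_{d_j}$ gives

$$\sum_jg(x\xi_j)-\mu(x)=\sum_j\alpha_j\big(d_j-\mu(\theta_j)\big)+O\Big(\sum_j\alpha_j\eta(\theta_j)\big(d_j-\mu(\theta_j)\big)^2\Big).$$

In the linear term, replacing $\mu(\theta_j)$ by $\lambda_j$ costs at most $2Z$, by (A.8). What remains is a sum over independent edges. Its coefficients are $O(u(x))$, and its variance is at most $2\sum_j\alpha_j^2v_j\le4u(x)Z$. Bernstein's inequality bounds it by $\lesssim u(x)+Z$.

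In the quadratic term, (B.4) shows that heavy nodes contribute $\lesssim Z$. For a light node, $(d_j-\mu(\theta_j))^2\lesssim d_j+\mu(\theta_j)$ and $\alpha_j\eta(\theta_j)\asymp xb/S^2$. By Lemma 2(d), light nodes contribute $\lesssim xbS_0/S\lesssim Z+u(x)$.

From now on, sums run over nonisolated nodes. Write $w_{ij}=w(\xi_i\xi_j)$ and $u_i=u(\xi_i)$. Take $x=\xi_i$ and apply Lemma 2(d). The residuals $e_i=\sum_{j\ne i}g(\xi_i\xi_j)-d_i$ then satisfy

$$|e_i|\lesssim u_i+\sum_{j\ne i}w_{ij}\eta(\xi_j).\tag{B.5}$$

**Step 2: stability.** The vector $\xi$ is feasible, since $1/S\le\xi_i\le2b$. Put $\delta_i=\log(\tilde\theta_i/\xi_i)=O(\ell)$, and define

$$\mathcal L=\sum_{i<j}\mathrm{kl}\big(g(\xi_i\xi_j)\,\|\,g(\tilde\theta_i\tilde\theta_j)\big),\qquad\mathcal Q=\sum_{i<j}w_{ij}(\delta_i+\delta_j)^2,\qquad Y=\sum_iu_i|\delta_i| .$$

Optimality of $\tilde\theta$ gives $\mathcal L\le-\sum_ie_i\delta_i$. Integrating $w(ye^s)\ge w(y)e^{-|s|}$ twice gives $\mathrm{kl}(g(y)\|g(ye^t))\ge w(y)t^2/(2+|t|)$. Hence $\mathcal Q\lesssim\mathcal L$.

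Let $U=\sum_iu_i$. If $U<4$, then $Y\lesssim1$. Otherwise (A.8) gives

$$16b^2\mathcal Q\ge\sum_iu_i(U-2u_i)\delta_i^2+\Big(\sum_iu_i\delta_i\Big)^2\ge Y^2/2 .$$

In either case $Y\lesssim1+b\sqrt{\mathcal Q}$.

Multiply (B.5) by $|\delta_i|$, sum over $i$, and use $|\delta_i|\le|\delta_i+\delta_j|+|\delta_j|$. Since $\sum_iw_{ij}\le CV(\xi_j)$, Cauchy–Schwarz and Lemma 2(d) yield

$$\mathcal L\lesssim Y+\sqrt{\mathcal Q}\,\Big(\sum_jV(\xi_j)\eta(\xi_j)^2\Big)^{1/2}\lesssim1+b\sqrt{\mathcal L}.$$

Thus $\mathcal D(\tilde\theta,\xi)\le\mathcal L\lesssim b^2$. ∎

### B.6 Proof of Lemma 6

All moments in this proof are taken under $E'$. Fix $i\ne j$ with degrees $k,k'$, and put $X=\vartheta_i\vartheta_j$.

**Curvature of the link.** Let $\bar x_k=\max J_k$. The squared length of the range of $\sqrt X$ is

$$\lesssim\frac{\bar x_{k'}}{\sigma_k}+\frac{\bar x_k}{\sigma_{k'}}\le C(1+E'X)(\eta_k+\eta_{k'}).$$

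Here we used $\bar x_{k'}/(1+\bar x_k\bar x_{k'})\le2\min\{b,1/x_k\}=2\sigma_k\eta_k$. Since $|g''(y)|=2(1+y)^{-3}$, (A.6) gives

$$|E'g(X)-g(E'X)|\lesssim w(E'X)(\eta_k+\eta_{k'}).$$

By (A.1),

$$\rho^2(o_{ij},E'X)\lesssim E'\big[w(X)\big(\eta(\vartheta_i)^2+\eta(\vartheta_j)^2\big)\big].$$

The sum over all pairs is $\lesssim b^2$ by (A.9).

**Posterior covariances.** Write $J_k=[a,a+M]$, and put

$$Y_k=\sum_{l:d_l=k}\vartheta_l,\qquad Z_k=\sum_l(\vartheta_l-a)1\{d_l=k,\ \vartheta_l\in J_k\}.$$

On $\mathcal G$, (A.5) confines $\sqrt{Z_k}$ to an interval of length $\lesssim\sqrt M$ that does not depend on the permutation. Also $Y_k=N(k)a+Z_k$ and $Z_k\le N(k)M$. The derivative of $\sqrt{Y_k}$ with respect to $\sqrt{Z_k}$ is therefore at most $\sqrt{M/(a+M)}$. Given $A$, it follows that $\sqrt{Y_k}$ has a range of length $\lesssim M/\sqrt{a+M}\lesssim\sigma_k^{-1/2}$.

Nodes of equal degree are exchangeable under $E'$, by (1) and the symmetry of $\mathcal G$. Hence (A.6) gives

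$$\mathrm{Var}\,Y_k\lesssim N(k)m_i/\sigma_k,\qquad\mathrm{Var}\,\vartheta_i\lesssim m_i/\sigma_k .$$

Exchangeability also gives

$$\mathrm{Cov}(\vartheta_i,\vartheta_j)=\begin{cases}\dfrac{\mathrm{Cov}(Y_k,Y_{k'})}{N(k)N(k')},&k\ne k',\\[2ex]\dfrac{\mathrm{Var}\,Y_k-N(k)\mathrm{Var}\,\vartheta_i}{N(k)(N(k)-1)},&k=k'.\end{cases}$$

In both cases,

$$\rho^2(E'X,m_im_j)\le\frac{C\,\mathrm{Cov}(\vartheta_i,\vartheta_j)^2}{m_im_j(1+x_kx_{k'})^2}\lesssim\frac1{N(k)N(k')\,\sigma_k\sigma_{k'}(1+x_kx_{k'})^2}.$$

Concavity of $\mu$ gives $1/\sigma_k\le x_{k+1}-x_k$, and $x_{k+1}\in J_k$. The sum over all pairs is therefore

$$\lesssim\int_0^{2b}\!\!\int_0^{2b}\frac{dx\,dy}{(1+xy)^2}=\log(1+4b^2).$$

The triangle inequality completes the proof. ∎
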